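# A Short Proof of the Regret Bound for the Active Perception Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that chooses viewpoints by their predicted information gain learns only afterwards how good the prediction was. He, Tao, Spasojevic, Kumar and Chaudhari proposed an online correction of these predictions, with estimation regret $O(T^{3/4})$ and active perception regret $O(T^{3/4}+\lambda T+\Delta)$. We give a short, self-contained proof of both guarantees against an adaptive adversary. The correction is a rescaled running sum, and expanding its square gives the estimation bound, including its explicit constant. One comparison of two paths then gives the active perception bound, with the factor 4 reduced to 1. For the update without importance weights, we show that the final rate needs no online optimization at all: it follows by counting signs and counting visits.

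## I. Introduction

A robot exploring an unfamiliar building must decide where to look before it knows what it will see. It ranks paths by the information it expects them to provide, so a systematic error in this expectation can send it down the wrong path again and again.

He et al. [1] model such errors as the moves of an adversary, and let the robot learn a table of additive corrections. Over $T$ rounds, their estimator has regret $O(T^{3/4})$ against the best fixed table. Their main theorem bounds the information that the robot forgoes by $O(T^{3/4}+\lambda T+\Delta)$. Here $\lambda$ is the error of the best table and $\Delta$ is the loss due to approximate planning.

The argument in [1] has four stages. It identifies the update with "follow the regularized leader", derives a full-feedback bound from two external lemmas, reduces bandit feedback to full feedback, and splits the planning loss into eight terms using an auxiliary estimator and an auxiliary path.

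We work with the recursion itself. Theorems 1 and 2 recover the full guarantee from one expanded square, one variance estimate and one comparison of paths. Theorem 3 takes a different route to the final rate for the update as printed in [1]. That route uses no estimation regret, convexity, unbiased loss estimate or variance bound. None of the proofs relies on a cited result.

## II. Related Work

<u>Analyses based on regret:</u> The game, the algorithm and the guarantee are due to [1], whose bandit reduction follows [2]. We know of no other proof of that guarantee. The individual tools in Theorems 1 and 2 are standard, and our contribution there is to show how few are needed. Lemma A.1 is the scalar case of the dual averaging bound [3], [4], proved with a potential in the style of [5]. Second moments of importance weights are used in [6], and unbiased gradients against an oblivious adversary in [7]. A comparator that depends on the run is commonly handled by a separate noise term, as in [8]. Bounding the loss of a greedy choice by two estimation errors is the usual step in the analysis of $\varepsilon$-greedy [9].

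<u>Analyses not based on regret:</u> In online conformal prediction, a threshold updated by signs is known to stay near the range of the data [10, Lemma 4.1], [11, Lemma 1]. This is the closest precedent for Lemma A.2. Those results concern gradient descent started inside the range, with a margin set by the largest step so far. Our recursion may start outside the range, and our margin shrinks with the number of visits. We sum these margins in the way confidence widths are summed for stochastic bandits [2].

## III. Method

### A. Problem Formulation

The *expected* information gain $r$ of a viewpoint is the predicted reduction in the entropy of the scene. Its *specific* information gain $r^*$ is the reduction that actually occurs. The analysis needs only the following game.

In round $t=1,\dots,T$ there are at most $K$ feasible paths, each consisting of $\Delta t$ viewpoints. At most $N$ different viewpoints occur at each position $s$, so one may take $K=N^{\Delta t}$ as in [1]. A *candidate* is a viewpoint on a feasible path, tagged with its position. We write $V_t$ for the set of candidates and regard paths as subsets of $V_t$.

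Each candidate has a visible gain $r_t(v)\in[0,\beta]$ and a hidden gain
$$r_t^*(v)=r_t(v)+z_t(v),\qquad |z_t(v)|\le\beta .$$
The bound on the discrepancy $z_t$ is implicit in [1], and holds whenever both gains lie in $[0,\beta]$. Gains add along a path. If they depend on the earlier part of the path, one takes path prefixes as candidates, which only replaces $N$ by $K$. The paths and gains of a round may depend arbitrarily on earlier rounds.

A planner proposes a path $X_t$. With probability $\tau\in(0,\tfrac12)$ the robot follows a uniformly random feasible path instead. It observes $r_t^*$ only on the executed path $\tilde X_t$. Let $\mathbb E_t$ denote expectation given everything before this random draw, including the hidden gains of round $t$. The corresponding probability $p_t(v)$ that $v\in\tilde X_t$ satisfies
$$p_t(v)\ge\tau/K\qquad\text{for all }v\in V_t. \tag{1}$$

### B. Estimating the specific information gain

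Divide $[0,\beta]$ into $b$ equal bins. The *cell* $(s,i)$ contains the set $V_t^{s,i}$ of candidates at position $s$ whose visible gain is in bin $i$. Each cell keeps a correction $\delta_t$ and a counter $\alpha_t$, with $\delta_1=\alpha_0=0$. We omit the cell from this notation. For a candidate in the cell, the estimate and the sign of its error are
$$f_t(v)=r_t(v)+\delta_t,\qquad d_t(v)=\operatorname{sign}(\delta_t-z_t(v)),$$
where $\operatorname{sign}0=0$. A round that updates the cell sets $\alpha_t=\alpha_{t-1}+1$ and
$$\delta_{t+1}=\sqrt{\frac{\alpha_{t-1}}{\alpha_t}}\;\delta_t-\frac{\beta h_t}{4\sqrt{\alpha_t}} . \tag{2}$$
In other rounds the cell is unchanged and we put $h_t=0$. Two choices of the feedback $h_t$ appear in [1].

- **Weighted update.** The cell is updated whenever $V_t^{s,i}\neq\emptyset$, with
$$h_t=\sum_{v\in V_t^{s,i}\cap\tilde X_t}\frac{d_t(v)}{p_t(v)} .$$
This sum has at most one term. It is the slope of the hallucinated loss [1, Eq. (11)], so this is the algorithm analyzed in [1].
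- **Unweighted update.** The cell is updated when $\tilde X_t$ contains one of its candidates $v$, with $h_t=d_t(v)$. This is the rule printed in [1, Eq. (8)].

> **Key observation.** Multiplying (2) by $\sqrt{\alpha_t}$ turns it into a running sum. With $S_t=h_1+\dots+h_t$,
> $$\delta_t=-\eta_tS_{t-1},\qquad \eta_t=\frac{\beta}{4\sqrt{\max(1,\alpha_{t-1})}} . \tag{3}$$
> Everything we use about the estimator comes from this formula.

**Selecting viewpoints.** Let $\hat X_t$ maximize $r_t^*$, and let $X_t^*$ maximize $f_t$, over the feasible paths. As in [1], the planner satisfies
$$\sum_t r_t^*(X_t)\ge\gamma\sum_t r_t^*(X_t^*) \tag{4}$$
for some $\gamma\in(0,1]$. Exact planning is the case $X_t=X_t^*$ and $\gamma=1$.

## IV. Analysis

The loss on a candidate is $|f_t(v)-r_t^*(v)|=|\delta_t-z_t(v)|$. (Our $z$ is $-\Delta r$ in the notation of [1]. This sign makes the loss agree with the update.) For each cell define
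$$\ell^*_{s,i}=\min_{u}\sum_t\sum_{v\in V_t^{s,i}}|u-z_t(v)|,\qquad
\rho_{s,i}=\sum_t\sum_{v\in V_t^{s,i}}|\delta_t-z_t(v)|-\ell^*_{s,i}.$$
The minimum is attained at a median $\delta^*\in[-\beta,\beta]$, which may depend on the whole run. Put $\rho=\sum_{s,i}\rho_{s,i}$ and $\rho'=\sum_{s,i}\ell^*_{s,i}$. The active perception regret and the planning term are
$$\varrho=\sum_t\big[r_t^*(\hat X_t)-r_t^*(X_t)\big],\qquad \Delta=(1-\gamma)\sum_t r_t^*(\hat X_t).$$
We say that the table is *$\lambda$-accurate* if, on every run, each discrepancy is within $\lambda$ of the $\delta^*$ of its cell.

For $\tau=T^{-1/4}$, the guarantee [1, Theorems 4.2–4.4 and Remark 4.1] consists of three statements, with random right-hand sides read in expectation:

- **(a)** $\mathbb E\rho_{s,i}\le N^{\Delta t}\beta(NT^{3/4}+T^{1/4})+\beta T^{3/4}$.
- **(b)** $\mathbb E\varrho\le4(\rho+\rho')+\Delta$.
- **(c)** $\mathbb E\varrho=O(T^{3/4}+\lambda T+\Delta)$ if the table is $\lambda$-accurate.

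### A. Bound on regret of online estimation

We treat bandit feedback directly. The only preparation is Lemma A.1 in the Appendix, which expands the square of $S_t$.

**Theorem 1.** *Let $M=NK/\tau$. The weighted update satisfies*
$$\mathbb E\rho_{s,i}\le\beta\sqrt T\left(\frac M4+\sqrt M+2\right). \tag{5}$$
*For $K=N^{\Delta t}$ and $\tau=T^{-1/4}$ this is at most $\beta(N^{\Delta t+1}+1)T^{3/4}$, which implies (a).*

*Proof.* Let $g_t=\sum_{v\in V_t^{s,i}}d_t(v)$ and $\xi_t=g_t-h_t$. By the definition of $h_t$ and by (1),
$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\xi_t^2\le\mathbb E_th_t^2\le\sum_{v\in V_t^{s,i}}\frac1{p_t(v)}\le M .$$
Since $|x|-|y|\le\operatorname{sign}(x)(x-y)$,
$$\rho_{s,i}\le\sum_tg_t(\delta_t-\delta^*)=\sum_th_t(\delta_t-\delta^*)+\sum_t\xi_t\delta_t-\delta^*\sum_t\xi_t .$$

By (3) and Lemma A.1, the first term is at most $\frac12\sum_t\eta_th_t^2+2\beta\sqrt T$. Both $\eta_t$ and whether the cell is updated are fixed before the draw in round $t$. Over the updating rounds, the $\eta_t$ sum to at most
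$$\frac\beta4\Big(1+\sum_{a=1}^{T-1}a^{-1/2}\Big)\le\frac\beta2\sqrt T .$$
Hence the first term has mean at most $\beta\sqrt T(M/4+2)$.

The second term has mean zero, because $\delta_t$ is fixed before the draw. The third has mean at most $\beta\,\mathbb E|\sum_t\xi_t|\le\beta\sqrt{MT}$, because the $\xi_t$ are centered and uncorrelated. This proves (5).

Finally, $M\ge1/\tau>2$ gives $\sqrt M\le3M/4$. So (5) is at most $\beta\sqrt T(M+1/\tau)$, which is the stated bound. ∎

### B. Regret of active perception

By definition, $\rho+\rho'$ is the total absolute error of the estimates over all candidates. The best table cancels from this sum, so it need not enter the proof.

**Theorem 2.** *For either update, and on every run,*
$$\varrho\le\gamma(\rho+\rho')+\Delta ,$$
*which implies (b). For the weighted update with $\tau=T^{-1/4}$ and a $\lambda$-accurate table, (c) holds in the form*
$$\mathbb E\varrho\le \Delta t\,b\,\beta\,(N^{\Delta t+1}+1)\,T^{3/4}+N\Delta t\,\lambda T+\mathbb E\Delta .$$

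*Proof.* Let $R_t=r_t^*(\hat X_t)-r_t^*(X_t^*)\ge0$. Inequality (4) rearranges to
$$\varrho\le\gamma\sum_tR_t+\Delta. \tag{6}$$
We have $f_t(\hat X_t)\le f_t(X_t^*)$, and candidates common to the two paths cancel. Therefore
$$R_t\le(r_t^*-f_t)(\hat X_t)-(r_t^*-f_t)(X_t^*)\le\sum_{v\in\hat X_t\triangle X_t^*}|f_t(v)-r_t^*(v)| , \tag{7}$$
where $\triangle$ denotes symmetric difference. Enlarging the sum to $V_t$ gives $\sum_tR_t\le\rho+\rho'$, and the first claim follows.

For the second claim, apply Theorem 1 to the $\Delta t\,b$ cells. The sum $\rho'$ has at most $N\Delta t\,T$ terms, each at most $\lambda$. ∎

This completes the proof of (a), (b) and (c).

**Remark 1.** As in [1], $\varrho$ is measured on the planner's paths. Measuring it on the executed paths adds at most $3\beta\,\Delta t\,\tau T$ in expectation, since $r_t^*(v)\in[-\beta,2\beta]$. For $\tau=T^{-1/4}$ this is again $O(T^{3/4})$.

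**Remark 2.** If the factor $1/4$ in (2) is replaced by $c>0$, the same proof turns (5) into $\beta\sqrt T\,(cM+\sqrt M+\frac1{2c})$. The appendix of [1] corresponds to $c=1/2$. The bound is then at most $\beta\sqrt T(M+\frac32)$, so (a)–(c) hold for that choice too. Taking $c=M^{-1/2}$ and $\tau=T^{-1/3}$ improves $T^{3/4}$ to $T^{2/3}$, including the cost in Remark 1.

### C. Regret of active perception without importance weights

For the unweighted update, (c) can be reached without Theorem 1 or Lemma A.1. While a correction exceeds all the discrepancies of its cell, every sign it receives is $+1$, whichever candidates the robot visits. Biased sampling therefore does no harm. Lemma A.2 in the Appendix turns this into a bound on each individual estimate.

**Theorem 3.** *For the unweighted update and a $\lambda$-accurate table,*
$$\mathbb E\varrho\le\frac{6\,\Delta t\,b\,\beta K\sqrt T}{\tau}+4\Delta t\,\lambda T+\mathbb E\Delta .$$
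*For $\tau=T^{-1/4}$ this is (c).*

*Proof.* Put $w_t(v)=3\beta/\sqrt{1+\alpha_{t-1}}$, using the counter of the cell of $v$. On each run, the discrepancies of a cell span an interval of length at most $2\lambda$. Lemma A.2 gives
$$|f_t(v)-r_t^*(v)|\le2\lambda+w_t(v).$$
This also holds before the first visit to the cell, when the error is at most $\beta$. The sum in (7) has at most $2\Delta t$ terms, so by (1),
$$R_t\le4\Delta t\,\lambda+\sum_{v\in V_t}w_t(v)\le4\Delta t\,\lambda+\frac K\tau\,\mathbb E_t\sum_{v\in\tilde X_t}w_t(v).$$
The $a$-th visit to a cell contributes $3\beta/\sqrt a$ to $\sum_t\sum_{v\in\tilde X_t}w_t(v)$. Each of the $\Delta t\,b$ cells therefore contributes at most $6\beta\sqrt T$. Sum over $t$, take expectations and apply (6). ∎

## V. Validation on Examples

Three examples with $\Delta t=1$ show the limits of these statements.

### A. The linear term is necessary

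In every round, offer two candidates with $r=\beta/2$. A fresh hidden fair coin gives one of them discrepancy $\lambda\le\beta/2$ and the other $-\lambda$. The table is $\lambda$-accurate with $\delta^*=0$. Both candidates maximize $f_t$, so we may take $\Delta=0$. Any planner that cannot see the coin loses $2\lambda$ with probability $1/2$, and thus $\mathbb E\varrho=\lambda T$.

### B. The random paths are necessary

Let $b\ge2$, and always offer two candidates with $(r,r^*)=(\beta/2,\beta/2)$ and $(0,\beta)$. With $\tau=0$ and exact planning, the robot always takes the first, and no correction ever moves. Then $\varrho=\beta T/2$ although $\lambda=\Delta=0$.

### C. The intermediate full-feedback bound

Our proof bypasses the full-feedback bound $\beta(N\sqrt T+1)$ of [1, Theorem 4.1], whose constant is too small for the printed update. Take a single candidate with $r=0$ and $r^*=\beta$, and let $T=9$. After $a$ updates the correction is $\beta\sqrt a/4$. The regret is
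$$\beta\Big(9-\frac14\sum_{a=1}^8\sqrt a\Big)>4.9\,\beta ,$$
while that bound is $4\beta$. The order $\sqrt T$ is correct. Under full feedback $h_t=g_t$ and $|g_t|\le N$, so the proof of Theorem 1 gives $\rho_{s,i}\le\beta(N^2/4+2)\sqrt T$.

## VI. Conclusion

The guarantees of the active perception game follow from writing the correction as a running sum. Its square controls the estimation regret, and the total estimation error controls the information that the robot forgoes. Without importance weights, counting signs already gives the final rate. We do not claim (a) for that variant.

As in [1], the benchmark is the best path in each round given the robot's actual history. A comparison with the best entire trajectory would require assumptions on how present choices affect later gains.

## Appendix

Both lemmas are deterministic, so their parameters may depend on the whole run.

**Lemma A.1.** *Let $h_1,\dots,h_T$ be real numbers with partial sums $S_t$, where $S_0=0$. Let $\eta_1\ge\dots\ge\eta_T>0$ and $\delta_t=-\eta_tS_{t-1}$. For every real $u$,*
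$$\sum_th_t(\delta_t-u)\le\frac12\sum_t\eta_th_t^2+\frac{u^2}{2\eta_T}.$$

*Proof.* Put $\eta_0=\eta_1$. Squaring $S_t=S_{t-1}+h_t$ gives
$$\eta_tS_t^2\le\eta_{t-1}S_{t-1}^2-2h_t\delta_t+\eta_th_t^2 .$$
Summing over $t$ yields $2\sum_th_t\delta_t\le\sum_t\eta_th_t^2-\eta_TS_T^2$. Now add the inequality $-2uS_T\le\eta_TS_T^2+u^2/\eta_T$. ∎

**Lemma A.2.** *Let $z_1,z_2,\ldots\in[m,m']\subseteq[-\beta,\beta]$. Let $x_0=0$ and*
$$\sqrt a\,x_a=\sqrt{a-1}\,x_{a-1}-\frac\beta4\operatorname{sign}(x_{a-1}-z_a),$$
*so that $x_a$ is the unweighted correction after $a$ visits. For every $a\ge1$, the distance from $x_a$ to $[m,m']$ is at most $3\beta/(2\sqrt a)\le3\beta/\sqrt{a+1}$.*

*Proof.* By symmetry it suffices to treat $x_a>m'$. Put $e_j=\sqrt j\,(x_j-m')$, so that $e_0=0<e_a$. Let $j<a$ be the last index with $e_j\le0$, and let $k=a-j$. Of the $k$ signs in steps $j+1,\dots,a$, all but possibly the first equal $+1$, so they sum to at least $k-2$. Since $|m'|\le\beta$ and $\sqrt a-\sqrt j\le\sqrt k$,
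$$e_a\le e_j-\frac\beta4(k-2)+\beta\sqrt k\le\frac{3\beta}2-\frac\beta4\big(\sqrt k-2\big)^2\le\frac{3\beta}{2}. \qquad ∎$$
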